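# Optimal Bi-criteria Seeding for $k$-means with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-means with outliers, $z$ of the $n$ input points may be left unclustered. Deshpande and Pratap proposed a fast seeding rule with $(1+c)k$ centers and exactly $z$ outliers, and stated an approximation ratio of at least $65(1+c)/c$ for it.

We determine the best ratio for this guarantee in metric spaces. For every fixed $c>0$ and every $k$ above a constant, our algorithm opens at most $(1+c)k$ of $m$ candidate centers, discards exactly $z$ points, and has ratio $1+8e^{-1-c}+\epsilon$. It runs in $\tilde O(nk+m(k+z))$ time. The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and for $n=O(m)$ the time is optimal up to logarithmic factors. In $\mathbb R^d$ we get twice this ratio in $\tilde O(ndk+dz^2)$ time, or in $\tilde O(ndk)$ time with $(1+\epsilon)z$ outliers.

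## 1 Introduction

Let $X$ be a multiset of $n$ points and $F$ a set of $m$ candidate centers in a metric space with distance $D$. Write $N=n+m$. The $k$-means objective charges each point its squared distance to the nearest center, so a few remote points can dominate it. The robust objective ignores $z$ points:
$$\rho^z_X(S)=\min_{Y\subseteq X,\ |Y|=n-z}\ \sum_{j\in Y}D(j,S)^2,\qquad \mathrm{OPT}=\min_{S\subseteq F,\ |S|\le k}\rho_X^z(S).$$
In the Euclidean problem, $X\subseteq\mathbb R^d$ and centers may lie anywhere in $\mathbb R^d$.

***Problem statement:*** *With $(1+c)k$ centers and exactly $z$ outliers, how close to $\mathrm{OPT}$ can an algorithm get, and how fast?*

**Thresholded $D^2$-sampling.** Deshpande and Pratap [DP23] cap the sampling weights of $k$-means++ [AV07] at $\eta\rho^z_X(S)/z$, where $S$ is the current set of centers and $\eta\ge1$. Their algorithm takes $O(ndk)$ time and discards $z$ points. Their main theorem states an expected ratio $O(\log k)$ with $k$ centers, and a ratio $(\eta+64)(1+c)/((1-\delta)c)$ with probability $\delta$ using $(1+c)k$ centers. Section 5 shows that this rule in fact has unbounded ratio. We therefore use a different distribution, obtained from a fractional clustering.

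## 2 Our results

Put $\alpha_c=1+8e^{-1-c}$. Theorem 1 gives ratio $\alpha_c+\epsilon$ with $(1+c)k$ centers and exactly $z$ outliers. The value $\alpha_c$ is below $3.95$ for every $c>0$, and its excess over $1$ decays exponentially in $c$. Proposition 9 gives the matching lower bounds on the ratio and the running time.

Theorem 2 treats $\mathbb R^d$. With centers chosen among the data points, the ratio is $2\alpha_c+\epsilon$, where $2\alpha_c<7.89$ always and $2\alpha_c<4$ for $c\ge1.08$. A larger polynomial running time removes the factor $2$.

There are two limitations. We do not obtain exactly $k$ centers, and for small $k$ we open a number of centers that depends only on $c$ and $\epsilon$. Also, the hidden constants are large, and we report no experiments.

## 3 Related work

### 3.1 Polynomial-time algorithms with exactly $z$ outliers

Charikar et al. [CKMN01] introduced clustering with outliers and its relaxation by penalties. Krishnaswamy, Li and Sandeep [KLS18] gave the first constant ratio for $k$-means with $k$ centers and $z$ outliers. Jiang [J26] recently reduced it to $9+\epsilon$. Friggstad et al. [FKRS19] allow $(1+\epsilon)k$ centers.

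### 3.2 Fast algorithms with extra outliers

Bhaskara et al. [BVX19], Grunau and Rozhoň [GR22], and Huang et al. [HFH+24] obtain near-linear time by discarding more than $z$ points.

| Result | Ratio | Centers | Outliers | Time |
|---|---|---|---|---|
| This paper, metric | $\alpha_c+\epsilon$ | $(1+c)k$ | $z$ | $\tilde O(nk+m(k+z))$ |
| This paper, $\mathbb R^d$ | $2\alpha_c+\epsilon$ | $(1+c)k$ | $z$ | $\tilde O(ndk+dz^2)$ |
| This paper, $\mathbb R^d$ | $2\alpha_c+\epsilon$ | $(1+c)k$ | $(1+\epsilon)z$ | $\tilde O(ndk)$ |
| [J26] | $9+\epsilon$ | $k$ | $z$ | $\tilde O(N^4)$ |
| [FKRS19] | $25+\epsilon$ | $(1+\epsilon)k$ | $z$ | $N^{O_\epsilon(1)}$ |
| [KLS18] | $53.002+\epsilon$ | $k$ | $z$ | $N^{O_\epsilon(1)}$ |
| [GR22], $\mathbb R^d$ | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | $\tilde O(ndk)$ |
| [HFH+24], $\mathbb R^d$ | $4$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $\tilde O(ndk)$ |

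*Table 1: Guarantees for fixed $c$ and $\epsilon$. Our center counts assume $k\ge k_0(c,\epsilon)$.*

### 3.3 Rounding without outliers

Our rounding uses the framework of Byrka et al. [BGH+26], which opens a random fractional center and removes nearby fractional mass. OpenAI [O26] refined it to reach $1+2/e+\epsilon$ for $k$-median. Three devices used below appear in [O26]: removal that depends on distance, a potential whose coefficient depends on time and surviving mass, and continued tracking of cheaper centers after an opening.

According to [J26], a preprint of Zhu reports $1+8/e+\epsilon$ for $k$-means without outliers. We claim no novelty for that constant, and Lemma 7 may overlap with Zhu's analysis. Our contribution is to attain the whole curve $\alpha_c$ with an exact outlier budget in near-optimal time.

## 4 The seeding algorithm and its analysis

We call input points *clients* and allow them weights $\omega_j$. For real $z$, the objective removes weight $z$, farthest first. Thus
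$$\rho^z(S)=\max_{\lambda\ge0}\Big[\sum_j\omega_j\min\{\lambda,D(j,S)^2\}-\lambda z\Big].\tag{1}$$
We assume that $z<n$, that $1/\epsilon$ is a large integer, and that nonzero distances are within a factor $2^{\mathrm{poly}(N)}$ of each other. Constants in $O(\cdot)$ may depend on $c$. The notation $\tilde O(\cdot)$ also hides powers of $1/\epsilon$ and $\log N$. We write $a_+=\max\{a,0\}$.

**Fractional solutions.** A fractional solution consists of $y\in[0,1]^F$ and $0\le x_{ij}\le y_i$ such that
$$t_j:=\sum_ix_{ij}\le1,\qquad \sum_j\omega_j(1-t_j)\le z+3\epsilon.$$
Its mass is $|y|=\sum_iy_i$ and its cost is $\sum_{i,j}\omega_jx_{ij}D(i,j)^2$. Let $L$ be this cost plus $\epsilon$.

We inflate the solution. Set $y^0_i=\min\{1,(1+2\epsilon)y_i\}$. Call $j$ *full* if $(1+\epsilon)t_j\ge1$, and *partial* otherwise.

- For full $j$, let $x^0_j$ be the nearest unit of mass in $(1+2\epsilon)x_j$, and let $R_j$ be the largest distance it uses. The vector $x_j$ has mass at least $\frac1{1+\epsilon}-\frac1{1+2\epsilon}\ge\epsilon/2$ at distance at least $R_j$. Hence $\sum_{j\text{ full}}\omega_jR_j^2\le2L/\epsilon$.
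- For partial $j$, let $x_j^0=(1+\epsilon)x_j$.

Let $W=\sum_{j\text{ partial}}\omega_jt_j$ and $\lambda^*=5L/(\epsilon W)$, with $\lambda^*=0$ if $W=0$. Put $\Lambda^*_j=25R_j^2$ for full $j$ and $\Lambda_j^*=\lambda^*$ for partial $j$. The *load* of a candidate in the support is
$$\ell_i=\frac1{Ly_i^0}\sum_j\omega_j\Lambda_j^*x^0_{ij},\qquad\text{so that}\qquad K:=\sum_iy_i^0\ell_i=O(1/\epsilon).$$
Fix $\delta=\epsilon^7$, $\eta=\epsilon^{12}$ and $\zeta=\epsilon^{19}$. A candidate is *heavy* if $\ell_i>\zeta$, and *light* otherwise.

**Removal weights.** Add a dummy candidate far from everything, with mass $1$ that is never reduced. If it is opened, we finally replace it by any real candidate. For $0<s\le1$ let
$$B=B(s)=8\int_0^1re^{-sr}\,dr,\qquad\theta=B/6.$$
Given current masses $y$ and a real candidate $i$ in their support, define
$$w_{ig}=\min\Big\{1,\ \frac{(1-D(i,g)^2/Q_i)_+}{\theta}\Big\},$$
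with $Q_i>0$ chosen so that $\sum_gy_gw_{ig}=1$. Such a $Q_i$ exists by continuity. If $w_{ig}>0$ and $w_{ih}<1$, then
$$D(i,g)^2\le Q_i(1-\theta w_{ig})\le D(i,h)^2\,\frac{1-\theta w_{ig}}{1-\theta w_{ih}}.\tag{2}$$

> **Algorithm 1: Seeding with an exact outlier budget**
>
> 1. Replace $X$ by the weighted set $P$ of Lemma 3.
> 2. Compute the fractional solution of Lemma 4 and inflate it.
> 3. Open each heavy $i$ independently with probability $\min\{1,y^0_i\ell_i/\zeta^2\}$.
> 4. Set $y\leftarrow y^0$. For $\tau=0,\delta,\dots,1/\epsilon-\delta$:
>    - Compute $w$ for $s=e^{-\tau}$, and put $I_g=\sum_{i\text{ light}}y_i\ell_iw_{ig}$.
>    - Sample and open each $g$ independently with probability $\pi_g=\min\{1,\delta y_g\max\{1,I_g/\eta\}\}$. Put $Z_g=\delta y_g/\pi_g$ if $g$ is sampled, and $Z_g=0$ otherwise.
>    - Set $y_i\leftarrow y_i\prod_g(1-Z_gw_{ig})$ for every real candidate $i$.
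> 5. Scan the full clients by increasing $R_j$. If $j$ has no open center within $5R_j$, open one in the support of $x_j^0$.
> 6. Open each $i$ independently with probability $1-e^{-cy_i^0}$.

**Overview of the analysis.** A bound in expectation does not enforce an exact outlier budget, so we create slack and prove concentration. Step 5 serves every full client. Inflation gives the partial clients a surplus $\epsilon W$ of fractional coverage. Steps 3 and 4 oversample influential candidates and reduce their effect proportionally, which keeps the fluctuations below this surplus using only constantly many extra centers. Step 4 yields the ratio $1+8/e$, and Step 6 multiplies its excess over $1$ by $e^{-c}$.

**Theorem 1.** *For all fixed $c,\epsilon>0$ there are a constant $k_0$ and an algorithm with expected running time $\tilde O(nk+m(k+z))$ that, with high probability, returns $S\subseteq F$ satisfying*
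$$|S|\le\max\{(1+c)k,\ k_0\},\qquad \rho_X^z(S)\le(1+8e^{-1-c}+\epsilon)\,\mathrm{OPT}.$$

**Theorem 2.** *Fix also an integer $q\ge1$. For the Euclidean problem, ratio $(1+1/q)\alpha_c+\epsilon$ is attainable with high probability, with the same bound on $|S|$, in expected time*

- *$\tilde O(ndk+d(k+z)^{q+1})$ with exactly $z$ outliers;*
- *$\tilde O(ndk+dk^{q+1})$ with at most $(1+\epsilon)z$ outliers.*

### 4.1 Reducing the number of clients

The first lemma uses successive sampling [MP04]. For robust coresets in general, see [HJLW23].

**Lemma 3.** *Fix a family $\mathcal S$ of $N^{O(k)}$ center sets. In $\tilde O(nk)$ time one can compute $P\subseteq X$, with integer weights summing to $n$ and $|P|\le8z+\tilde O(k)$, such that with high probability*
$$|\rho_P^z(S)-\rho^z_X(S)|\le O(\epsilon)\,(\rho^z_X(S)+\mathrm{OPT})\quad\text{for all }S\in\mathcal S.$$

*Proof.* Start with $U=X$. While $|U|>8z$, sample $O(k\log N)$ uniform points of $U$ and remove the $\lceil|U|/2\rceil$ points nearest to the sample. These form a *layer*. Its radius $r$ is their largest distance to the sample.

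Let $R$ be the $\lceil3|U|/4\rceil$-th smallest distance from a point of $U$ to the optimal centers. At least $|U|/4-z\ge|U|/8$ optimal inliers have distance at least $R$, so $|U|R^2\le8\,\mathrm{OPT}$. Group the points within distance $R$ by optimal center. Groups of size at least $|U|/(4k)$ contain at least half of $U$, and with high probability the sample meets all of them. Thus $r\le2R$ and $|U|r^2\le32\,\mathrm{OPT}$.

Let $M=\Theta(k\epsilon^{-6}\log^2N)$. In a layer of size $n'$, group the points by nearest sample point. Cut each group into as few blocks of size at most $\lceil n'/M\rceil$ as possible. Replace each block by a uniformly random member, weighted by the block size. Keep the final $U$ unchanged. There are $O(\log n)$ layers, so the size and time bounds hold.

Fix $S$. If a whole block is at distance at least $r/\epsilon$ from $S$, its costs agree within a factor $(1+2\epsilon)^2$. Replacing all such blocks changes $\rho^z(S)$ by a factor $1\pm O(\epsilon)$.

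In the other blocks every cost is $O(r^2/\epsilon^2)$. For fixed $\lambda$, replacing them changes the sum in (1) by independent terms of mean zero. Singleton blocks contribute nothing. Every other term has range $O(\mathrm{OPT}/(M\epsilon^2))$, and the ranges sum to $O(\epsilon^{-2}\mathrm{OPT}\log n)$. By Hoeffding's inequality, the change exceeds $\epsilon\,\mathrm{OPT}$ with probability $\exp(-\Omega(M\epsilon^6/\log n))$. The change is piecewise linear in $\lambda$, with breakpoints among the $n$ costs. A union bound over these and over $\mathcal S$ finishes the proof. ∎

### 4.2 Computing a fractional solution

Scale the smallest nonzero distance between $P$ and $F$ to $1$, and let $\mathrm{OPT}_P$ be the optimum for $P$. We run a local search on a smoothed covering objective. Related smooth potentials for fractional $k$-median appear in [Y00].

**Lemma 4.** *In expected time $\tilde O(m(|P|+k))$ one can find, with high probability, a fractional solution with mass $(1+O(\epsilon))k$, support size $\tilde O(k)$, and cost at most $(1+\epsilon)^2(\mathrm{OPT}_P+\epsilon)$.*

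*Proof.* **A fixed penalty.** Fix $\lambda>0$. Take as thresholds $0$ and the numbers $\lambda(1+\epsilon)^{-l}$, $l\ge0$, down to the first one below $\epsilon\lambda/n$. Round each squared distance down to a threshold.

For each client $j$ and consecutive thresholds $u<u'$, create an element $e$ of weight $\omega_e=\omega_j(u'-u)$. It is covered by the candidates whose rounded cost to $j$ is at most $u$. Given $y$, let $y(e)$ be the mass covering $e$. Assign each client, nearest first, to at most one unit of mass of cost below $\lambda$. Then $\sum_e\omega_e(1-y(e))_+$ is the rounded assignment cost plus $\lambda U$, where $U$ is the unassigned weight.

Choose a multiple $M=\Theta(\epsilon^{-2}\log(N/\epsilon))$ of $1/\epsilon$, and put $M'=(1+\epsilon)M$. Let $\psi(l)=\min\{1,(1+\epsilon)^{M-l}\}$ for $0\le l<M'$, and $\psi(l)=0$ for $l\ge M'$. Define
$$\Gamma=\sum_{l\ge0}\psi(l)\ge M,\qquad h(Y)=\frac1\Gamma\sum_{l\ge Y}\psi(l).$$
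Then $h$ is convex, $h(0)=1$, $h(M')=0$, and $h(Y)\ge(1-Y/M)_+$.

Place $T=\lceil(1+\epsilon)kM'\rceil$ tokens on arbitrary candidates. Let $Y_e$ count the tokens covering $e$, and let $H=\sum_e\omega_eh(Y_e)$. In each step, add the token that decreases $H$ most, record the configuration, and delete a uniformly random one of the $T$ older tokens.

Placing $M'$ tokens on each optimal center gives a value $H^*\le\mathrm{OPT}_P+\lambda z$. Put $\Psi=\Gamma^{-1}\sum_e\omega_eY_e\psi(Y_e)$. By convexity, the added token gains at least $(H-H^*+\Psi)/(kM')$. We have $\psi(l-1)\le(1+\epsilon)\psi(l)$ except at $l=M'$. So the deletion loses at most $((1+\epsilon)\Psi+\iota)/T$ in expectation, where $\iota=2n\lambda(1+\epsilon)^{1-\epsilon M}$. Therefore
$$\mathsf E[H_{\rm new}-H^*]\le\Big(1-\frac1{kM'}\Big)(H-H^*)+\frac\iota T.$$

Until a recorded value is at most $H^*+\epsilon\lambda$, the gap $H-H^*$ stays above $\epsilon\lambda$. By Markov's inequality, the probability that this lasts $l$ steps is at most $(n\lambda e^{-l/(kM')}+\iota)/(\epsilon\lambda)$. Hence $\tilde O(k)$ steps suffice. Divide the token counts of the best recorded configuration by $M$ and cap them at $1$. After undoing the rounding of distances, the cost $C$ of this vector satisfies
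$$\frac C{1+\epsilon}+\lambda U\le\mathrm{OPT}_P+\lambda(z+2\epsilon).\tag{3}$$

**Running time.** Maintain the gain of every candidate. A client requires an update, in $\tilde O(m)$ time, only when one of its values $\min\{Y_e,M'\}$ changes. The covering sets of its elements are nested, so at most $M'$ tokens cause such a change when deleted. A deletion therefore affects the client with probability at most $1/k$.

The sum of the client's values is always $\tilde O(1)$. It falls by $\tilde O(1)$ at such a deletion, and rises by at least $1$ at any addition that changes it. Thus each client has $\tilde O(1)$ updates in expectation. The remaining work is $\tilde O(|P|+m)$ per step.

**Choosing the penalty.** Let $z'=z+3\epsilon$. By (3), $U\le z'$ when $\lambda\ge\mathrm{OPT}_P/\epsilon$. If $U\le z'$ at $\lambda=\epsilon/n$, then (3) already proves the lemma. Otherwise, binary search finds $\lambda_2=(1+\epsilon)\lambda_1$ with $U_1>z'\ge U_2$. Mix the two solutions with weights $a$ and $1-a$ so that the unassigned weight is $z'$. By (3), the mixed cost divided by $1+\epsilon$ is at most
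$$\mathrm{OPT}_P+\epsilon a\lambda_1(U_1-z')\le(1+\epsilon)\mathrm{OPT}_P.\qquad∎$$

### 4.3 A potential for one client

Let $f(t)=9-8\int_0^1e^{-tr}dr$. This function is increasing and concave, with $f(0)=1$, $f(1)=1+8/e$ and $f'(s)=B$. For $s,t\in(0,1]$ put
$$\gamma=f(s)+B\cdot(t-s),\qquad\beta=Bt,\qquad\sigma=\frac{B\cdot(t-s)^2}t.$$
A dot denotes the derivative in $\tau$, where $s=e^{-\tau}$.

**Lemma 5.**

(a) $1-(1+t)\gamma-\beta+\dot\gamma=-t(9+\sigma)$.

(b) $2<B\le4$, $\ (s+\frac65)B\le5$, *and* $(s+2)B\le8$.

(c) $1\le\gamma\le4+\sigma/3$, $\ \gamma-\beta/2\le3$, *and* $\beta-2\sigma/3\le5/2$.

*Proof.* (a) Direct calculation gives $(1+s)f(s)+sB=1+9s$. Also $\dot\gamma=-sB'\cdot(t-s)$. By this identity and its derivative, the quadratic $1+9t-(1+t)\gamma-\beta+\dot\gamma$ in $t$ has a double root at $s$. Its leading coefficient is $-B$.

(b) $B$ decreases from $4$ to $8(1-2/e)>2$. Taylor's bound for the exponential gives $B\le4-\frac83s+s^2-\frac15s^3$. Multiplying out,
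$$(s+\tfrac65)B\le4.8+0.8s-0.9s^2<5,\qquad(s+2)B\le8-\tfrac43s-\tfrac23s^2+s^3\le8.$$

(c) Concavity gives $\gamma\ge f(t)\ge1$. The function $B$ is convex. Moreover $-B'\le\frac23B$, because $r$ and $e^{-sr}$ are negatively correlated under the density $2r$ on $[0,1]$. For $t>s$, these facts give $\gamma\le f(t)+B\cdot(t-s)^2/3\le4+\sigma/3$. For $t\le s$ we have $\gamma\le f(s)<4$.

Next, $\gamma-\beta/2\le f(s)+(\frac12-s)B$. This bound has derivative $(\frac12-s)B'$, so it is largest at $s=0$ or $s=1$. Both values are at most $3$.

Finally, $\beta-2\sigma/3$ increases with $t$. At $t=1$, with $r=1-s$, it equals
$$(1-\tfrac23r^2)B(s)\le B(1)e^{2(r-r^2)/3}\le8(1-2/e)e^{1/6}<2.498.\qquad∎$$

For $v\in[0,1]$, define
$$r=1-\theta\in[\tfrac13,\tfrac23],\qquad u=\frac{rv}{1-\theta v}\in[\tfrac v3,v],\qquad p=\tfrac32(1-u),$$
$$G(a,a')=3u(a^2+a'^2)+p(a-a')^2.$$
Note that $1-u=(1-v)/(1-\theta v)$ and $v-u=\theta v(1-u)$.

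**Lemma 6.** *For every real $\phi$,*
$$\beta v-\tfrac23\sigma+\tfrac v2(1+\phi^2)\le G(1,\phi),\tag{4}$$
$$\big(\tfrac12\beta v-\tfrac23\sigma\big)_++\tfrac v2(1-\phi^2)\le r\,G(1,\phi).\tag{5}$$

*Proof.* By continuity assume $0<v<1$. Since $\sigma\ge B\cdot(t-s)^2$, completing a square gives, for $\kappa,\kappa'>0$,
$$\beta\kappa-\tfrac23\kappa'\sigma\le B\kappa\Big(s+\frac{3\kappa}{8\kappa'}\Big).\tag{6}$$

*Proof of (4).* Put $\nu=3u-v/2$ and $\kappa=v(1-u)$. The minimum over $\phi$ of $G(1,\phi)-\frac v2(1+\phi^2)$ is
$$\mu=\nu+\frac{\nu p}{\nu+p}=(\nu+p)-\frac{p^2}{\nu+p},$$
which increases with $u$.

Suppose $\theta\ge2/5$. Then $3r-\frac12(1-\theta v)\le\frac52r\le\frac32$, which says that $\nu(1-v)\le vp$. Hence
$$\mu\ge\nu(2-v)=\tfrac52v-\kappa\big(6\theta-\tfrac52-\tfrac12\theta v\big).\tag{7}$$
Write $\beta v-\frac23\sigma=(v-\kappa)(\beta-\frac23\sigma)+\beta\kappa-\frac23(1-v+\kappa)\sigma$. Since $\kappa/(1-v+\kappa)=v/(1+rv)$, Lemma 5(c) and (6) bound this by
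$$\tfrac52(v-\kappa)+B\kappa\Big(s+\frac{3v}{8(1+v/3)}\Big).$$
This is at most the right side of (7), because
$$\Big(1+s+\frac{3v}{8(1+v/3)}-\frac v{12}\Big)B\le\Big(1+s+\frac{19}{96}\Big)B\le5.$$

If $\theta<2/5$, then $u$ exceeds its value at $\theta=2/5$, where (7) gives $\mu\ge\frac52v$. So $\mu\ge\frac52v\ge\beta v-\frac23\sigma$ by Lemma 5(c).

*Proof of (5).* Now put $\nu=3ru+v/2$. The inequality $3r^2+\frac12(1-\theta v)\ge\frac32r$ says that $\nu(1-v)\ge vrp$. Hence
$$rG(1,\phi)-\tfrac v2(1-\phi^2)\ \ge\ 3ru-\tfrac v2+\frac{\nu rp}{\nu+rp}\ \ge\ 3ru-\tfrac v2+vrp\ =\ v\big(3r-\tfrac12-(2\theta-1)rp\big).$$
As $rp\le\frac32(1-v)$, this is at least $\frac v2\big(5-B-(B-3)_+(1-v)\big)$. By (6), it suffices to show that
$$\big(s+\tfrac{3v}{16}\big)B\le5-B-(B-3)_+(1-v).$$
This inequality is affine in $v$, and holds at $v=0$ and $v=1$ by Lemma 5(b). ∎

Fix a client $j$ and write $a_i=D(j,i)$. For the analysis, its *state* consists of a vector $0\le x\le y$ of mass $t\le1$, a backup cost $b\ge0$, and one of two modes. With $C=\sum_ix_ia_i^2$, its potential is
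$$V=\begin{cases}(1-t)b+\gamma C&\text{in mode 1,}\\ b-\frac12\sum_ix_i(b-a_i^2)_+&\text{in mode 2.}\end{cases}$$
Suppose a single candidate $g$ opens and each $x_i$ becomes $x_i(1-w_{ig})$. The client *accepts* $g$ with probability $x_g/y_g$ and rejects it otherwise. We bound the change of $V$ by $\Delta_g^+$ and $\Delta_g^-$ respectively.

- **Mode 1, accept.** Move to mode 2 with $b=a_g^2$. Then $\Delta^+_g=a_g^2-\frac12\sum_ix_i(1-w_{ig})(a_g^2-a_i^2)_+-V$.
- **Mode 1, reject.** Replace $b$ by $\min\{b,a_g^2\}$. Expanding $\gamma C$ and using $2w_{ig}w_{hg}\le w_{ig}^2+w_{hg}^2$ gives the bound
$$\Delta_g^-=\sum_ix_iw_{ig}\Big[\min\{b,a_g^2\}-\gamma a_i^2-BC+\tfrac B2w_{ig}(ta_i^2+C)\Big].$$
- **Mode 2, accept.** Set $x=0$ and replace $b$ by $\min\{b,a_g^2\}$. Then $\Delta_g^+=\min\{b,a_g^2\}-V$.
- **Mode 2, reject.** Keep $b$. Then $\Delta^-_g=\frac12\sum_ix_iw_{ig}(b-a_i^2)_+$.

**Lemma 7.** *In every state,* $\ \dot V+\sum_g\big[x_g\Delta_g^++(y_g-x_g)\Delta_g^-\big]\le0$.

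*Proof.* In mode 2 the left side is at most $(-1+\frac t2+\frac12)\sum_ix_i(b-a_i^2)_+\le0$.

Consider mode 1 with $t>0$. For each $i$,
$$\sum_g(y_g-x_g)w_{ig}=(1-t)+\sum_hx_h(1-w_{ih}).$$
Let $\bar w_i$ be the average of $w_{ig}$ under the weights $(y_g-x_g)w_{ig}$, or $0$ if they all vanish. On the portion $1-t$, bound $\min\{b,a_g^2\}$ by $b$. This cancels the term $-t(1-t)b$ from acceptances. On the portion $x_h(1-w_{ih})$, use $a_g^2\le3a_i^2+\frac32D(i,g)^2$, then (2) and $D(i,h)\le a_i+a_h$.

If $C=0$, all remaining terms vanish. Otherwise rescale distances so that $C=t$. Draw $i,h$ independently from $x/t$, and write $a=a_i$, $a'=a_h$, $v=w_{ih}$ and $w=\bar w_i$. Then $\mathsf Ea^2=\mathsf Ea'^2=1$. By Lemma 5(a), the left side of the lemma is at most $t^2(\mathsf E\Theta-9-\sigma)$, where
$$\begin{aligned}\Theta={}&3(1-v)a^2+(1-\theta w)\,p\,(a+a')^2-\tfrac12(1-v)(a'^2-a^2)_+\\&+v(\gamma a^2+\beta)+3\theta w(1-tv)(a^2+1).\end{aligned}$$

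Subtract from $\Theta$ the quantity
$$\tfrac{13}2a^2+\tfrac52a'^2+\tfrac\sigma3(2+a^2)+3\theta w(1-a'^2).$$
Its mean is $9+\sigma$, because $w$ depends only on $i$. The difference equals $(1-w)e_0+we_1$, where
$$\begin{aligned}e_0&=\beta v-\tfrac23\sigma+\big[v(\gamma-3)-\tfrac\sigma3\big]a^2+J-G(a,a'),\\ e_1&=\tfrac12\beta v-\tfrac23\sigma+\big[v(\gamma-\tfrac\beta2-3)-\tfrac\sigma3\big]a^2+J-rG(a,a'),\\ J&=\tfrac12\big[v(a'^2-a^2)_+-(a^2-a'^2)_+\big].\end{aligned}$$

Put $\xi=1-a^2$, $\xi'=1-a'^2$ and $\mu=\frac12+\frac32r\in[1,\frac32]$. We claim that
$$e_0\le\mu\,\xi\,\xi'_++\tfrac32\,\xi_+\,\xi',\qquad e_1\le\mu\,\xi\,\xi'_+.\tag{8}$$
This proves the lemma, since $\mathsf E\xi=\mathsf E\xi'=0$ and $(\xi,w)$ is independent of $\xi'$. With $\phi=aa'$, we use the identities
$$a^2+a'^2=1+\phi^2-\xi\xi',\qquad G(a,a')=G(1,\phi)-\tfrac32(1+u)\xi\xi'.$$

For $e_0$, the coefficient in brackets is at most $v$ by Lemma 5(c), and $J\le\frac v2(a'^2-a^2)$. So (4) gives
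$$e_0\le\beta v-\tfrac23\sigma+\tfrac v2(a^2+a'^2)-G(a,a')\le\big(\tfrac32(1+u)-\tfrac v2\big)\xi\xi'.$$
The last coefficient lies in $[\frac32,\frac52]$. This proves (8) for $e_0$ unless $a,a'>1$. In that case the middle expression is at most its value at $a=a'=1$, which is nonpositive by (4).

For $e_1$, the coefficient in brackets is nonpositive. So (5) gives
$$e_1\le\tfrac32r(1+u)\xi\xi'+J-\tfrac v2(1-\phi^2).$$
There are three cases.

- If $a,a'\le1$, then $1-\phi^2-|a^2-a'^2|\ge\xi\xi'$. Hence $e_1\le(\frac32r(1+u)-\frac v2)\xi\xi'\le\mu\xi\xi'$.
- If $a>1\ge a'$, then $2J-v(1-\phi^2)\le\xi\xi'$, as one checks at $v=0$ and $v=1$. Since $\xi\xi'\le0$, again $e_1\le\mu\xi\xi'$.
- If $a'>1$, apply (5) instead with $\phi=\min\{a,a'\}/\max\{a,a'\}$, and multiply it by $\max\{a,a'\}^2>1$. As $J\le\frac v2|a^2-a'^2|$, this gives $e_1\le0$. ∎

### 4.4 Meeting the outlier budget

**Lemma 8.** *With probability $\Omega(\epsilon)$, Steps 3–6 produce a set $S$ with*
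$$|S|\le(1+c+O(\epsilon))|y^0|+O_\epsilon(1),\qquad\rho_P^{z+3\epsilon}(S)\le(\alpha_c+O(\epsilon))L.$$

*Proof.* **Number of centers.** In each round, $0\le Z_g\le1$, $\mathsf EZ_g=\delta y_g$ and $\sum_gy_gI_g\le K$. The expected factor multiplying $y_i$ is $\prod_g(1-\delta y_gw_{ig})\le e^{-\delta}$. Hence Steps 3, 4 and 6 open at most
$$K/\zeta^2+(1+\delta)|y^0|+K/(\eta\epsilon)+c|y^0|+1$$
centers in expectation.

Suppose $j$ triggers an opening in Step 5, and let $F_j$ be the support of $x^0_j$. These sets are disjoint. Indeed, an intersection with an earlier one would put a center within $3R_j$ of $j$.

Also, $F_j$ lost no mass in Step 4. Otherwise, in the first round of such a loss, some $g$ with $w_{ig}>0$ and $i\in F_j$ opened. We have $g\notin F_j$ and $y(F_j)\ge1$, so some $h\in F_j$ has $w_{ih}<1$. Then (2) gives $D(j,g)\le(1+2\sqrt3)R_j\le5R_j$, a contradiction.

So Step 5 opens no more centers than the remaining mass, whose expectation is at most $e^{-1/\epsilon}|y^0|$. By Markov's inequality, the bound on $|S|$ holds with probability at least $\epsilon/2$.

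**Truncated cost.** Fix $\lambda\in[0,\lambda^*]$. Put $\Lambda_j=\lambda$ for partial $j$ and $\Lambda_j=\Lambda_j^*$ for full $j$. Call a random error *small* if its positive part has expectation $O(\epsilon^5L)$. Let $t_j^0$ and $C_j^0$ be the mass and cost of $x_j^0$. We show that
$$\sum_j\omega_j\min\{\Lambda_j,D(j,S)^2\}\le\sum_j\omega_j\big[(1-t^0_j)\Lambda_j+\alpha_cC_j^0\big]+\text{small}.\tag{9}$$
For this purpose, delete from $x_j^0$ all entries of cost above $\Lambda_j$. This only lowers the right side.

*Step 3.* From now on, let $t_j$ and $C_j$ be the mass and cost of the light part of $x_j^0$. Let $b_j^0$ be the cost of $j$ after Step 3, truncated at $\Lambda_j$, and put $L_j=(1-t_j)b_j^0+C_j$. For an opened heavy $i$, let $\hat x_{ij}$ be $x^0_{ij}$ divided by its opening probability. Let $\hat t_j=\sum_i\hat x_{ij}$. Then
$$(1-t_j)b_j^0\le(1-t_j)\Lambda_j-\sum_i\hat x_{ij}\big(\Lambda_j-D(i,j)^2\big)+\Lambda_j(t_j+\hat t_j-1)_+.$$

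The variable $t_j+\hat t_j$ has mean $t_j^0$ and variance at most $\zeta t_j^0$. Therefore $\mathsf E(t_j+\hat t_j-1)_+\le2\sqrt\zeta\,t_j^0$: use twice the variance if $t^0_j\le\frac12$, and the standard deviation otherwise. The $\omega$-weighted total of the middle sums has variance at most $L^2K\zeta^2$. Consequently
$$\sum_j\omega_jL_j\le\sum_j\omega_j\big[(1-t_j^0)\Lambda_j+C_j^0\big]+\text{small}.\tag{10}$$

*Step 4.* Start $j$ in mode 1 with the light part of $x_j^0$ and backup $b_j^0$. At $s=1$ we have $\gamma\le f(1)$, so $V_j\le L_j+\frac8eC_j$.

In a round, call $g$ *boosted* if $I_g>\eta$. Each client draws private independent bits $\chi_g$, with mean $x_g/y_g$ for unboosted $g$ and equal to $0$ for boosted $g$. It multiplies $x_i$ by the same factor as $y_i$. If some sampled $g$ has $\chi_g=1$, the client accepts one such $g$; note that then $Z_g=1$. Otherwise it rejects all sampled candidates. Its mode and backup change by the rules before Lemma 7. Throughout, $b\le\Lambda_j$, the backup bounds the client's truncated cost, and $x_i/y_i\le x^0_{ij}/y_i^0$.

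Let $\kappa_g=\sum_ix_iw_{ig}$. Then $|\Delta_g^+|=O(\Lambda_j)$ and $|\Delta^-_g|=O(\Lambda_j\kappa_g)$. With $s$ held fixed, the change in $V_j$ is at most
$$\sum_gZ_g\big[\chi_g\Delta_g^++(1-\chi_g)\Delta_g^-\big]+O(\Lambda_j)\sum_{g\ne h}Z_gZ_h\Big[(\chi_g+\kappa_g)(\chi_h+\kappa_h)+\sum_ix_iw_{ig}w_{ih}\Big].$$
To verify this, count the sampled $g$ with $\chi_g=1$.

- If there is none, expand $V_j$ in the removed mass. Replacing $1-\prod_g(1-Z_gw_{ig})$ by $\sum_gZ_gw_{ig}$ costs the last pair term. In the quadratic part, the diagonal is covered by $Z_g^2\le Z_g$, and the rest by the terms $\kappa_g\kappa_h$.
- If there is exactly one, the other samples affect each side by $O(\Lambda_j)\sum_{h\ne g}Z_h\kappa_h$.
- If there are several, the pair terms dominate both the change and the first sum.

The pair terms have expectation $O(\delta^2\Lambda_jt^0_j)$. Advancing $\tau$ adds $\delta\dot V_j$, evaluated at the old state, plus an error of the same expected absolute size. This is because $\gamma$ has bounded derivatives, and the expected removed mass and the acceptance probability are each at most $\delta t^0_j$. Over all clients and rounds, these errors total $O(LK\delta/\epsilon)$, which is small.

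The boosted candidates have total mass at most $K/\eta$, and clients track only candidates of load at most $\zeta$. So we may give their bits mean $x_g/y_g$ in the first sum, at a total expected cost $O(L\zeta K/(\eta\epsilon))$. This is also small.

Now average over all private bits, and let $\Xi_g$ be the resulting coefficient of $Z_g$ in the $\omega$-weighted sum. By Lemma 7, the remaining increment of the round is at most $\sum_g(Z_g-\delta y_g)\Xi_g$, which is a martingale difference.

Let $\ell'_g=\ell_g$ for light $g$, and $\ell'_g=0$ otherwise. Then $|\Xi_g|=O(L)(I_g+\ell'_g)$. Whenever $\pi_g<1$, we also have $Z_g(I_g+\ell_g')\le2\eta$. Thus each round contributes variance $O(L^2\delta\eta K)$. The sum over all rounds has standard deviation $O(L\sqrt{\eta K/\epsilon})$, so it is small.

At the end, $b\le V_j+\Lambda_j\sum_ix_i$ in both modes. The weighted total of the last terms has expectation at most $LKe^{-1/\epsilon}$. Hence the truncated costs $b_j\le b_j^0$ after Step 5 satisfy
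$$\sum_j\omega_jb_j\le\sum_j\omega_j\big(L_j+\tfrac8eC_j\big)+\text{small}.\tag{11}$$

*Step 6.* Let $j$ use a light candidate $i$ sampled in this step only with probability
$$\frac{1-e^{-cx^0_{ij}}}{1-e^{-cy_i^0}}\le(1+c)\frac{x^0_{ij}}{y_i^0}.$$
Let $t_j(u)\le1$ be its light mass of cost at most $u$. By convexity of the exponential, its expected truncated cost is at most
$$\int_0^{b_j}e^{-ct_j(u)}du\le e^{-c}b_j+(1-e^{-c})\int_0^{b_j}(1-t_j(u))\,du\le e^{-c}b_j+(1-e^{-c})L_j.$$
After averaging over these private choices, candidate $i$ affects the weighted total by $O(L\ell'_i)$. The Efron–Stein inequality bounds the variance by $O(L^2K\zeta)$. Together with (10) and (11), this proves (9).

**From truncation to outliers.** Let $W'$ be the total weight of the partial clients, and define
$$\Phi(\lambda)=\sum_j\omega_j\min\{\Lambda_j,D(j,S)^2\}-\lambda(W'-W).$$
By Step 5, truncation has no effect on full clients. Since $W'-W\le z+3\epsilon$, applying (1) to the partial clients gives $\rho_P^{z+3\epsilon}(S)\le\max_{\lambda\ge0}\Phi(\lambda)$.

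Apply (9) at the $O(\epsilon^{-2})$ multiples of $\epsilon L/W$ in $[0,\lambda^*]$. With probability $1-O(\epsilon^2)$, each of them satisfies
$$\Phi(\lambda)\le\alpha_c(1+2\epsilon)L+\epsilon L-\epsilon\lambda W.$$
In particular $\Phi(\lambda^*)<0\le\Phi(0)$. The function $\Phi$ is concave with slope at most $W$. So its maximum lies in $[0,\lambda^*]$ and exceeds a grid value by at most $\epsilon L$. If $W=0$, the single value $\lambda=0$ suffices. Both conclusions of the lemma hold with probability $\epsilon/2-O(\epsilon^2)$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to all sets of $O_\epsilon(k)$ candidates, and then Lemma 4. Repeat Steps 3–6 $O(\epsilon^{-1}\log N)$ times. Return the cheapest outcome that meets the size bound of Lemma 8. The support has size $\tilde O(k)$ and each $Q_i$ is found by sorting, so the repetitions take $\tilde O(k(|P|+k))$ time.

The weights are integers, so $\rho_P^{z+3\epsilon}\ge(1-3\epsilon)\rho_P^z$. Therefore
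$$\rho_P^z(S)\le(\alpha_c+O(\epsilon))\mathrm{OPT}_P+O(\epsilon).$$
Every nonzero value of $\rho_P^z$ is at least $1$, so the additive term can be absorbed. Lemma 3 transfers the bound to $X$. Finally, run the algorithm with $c-\sqrt\epsilon$ in place of $c$. This gives at most $\max\{(1+c)k,k_0\}$ centers and ratio $\alpha_c+O(\sqrt\epsilon)$. Rescale $\epsilon$. ∎

*Proof of Theorem 2.* Let $\mathcal S$ contain an optimal Euclidean solution and all sets of $O_\epsilon(k)$ averages of $q$ points of $X$. Compute $P$, and let $F$ consist of the averages of $q$ points of $P$, with repetition allowed. For any cluster, the average of $q$ independent weighted samples costs $1+1/q$ times as much as its mean, in expectation. So $F$ contains a solution of cost at most $(1+1/q+O(\epsilon))\mathrm{OPT}$ on $P$. Since $|F|\le|P|^q$, the preceding proof gives the first claim.

For the second claim, first keep each point with probability $\pi=\Theta(k\log n/(\epsilon^2z))$. If this exceeds $1$, the first claim already applies. Let $n_S(u)$ and $n'_S(u)$ count the original and the kept points of cost above $u$. By Chernoff bounds, with high probability
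$$|n'_S(u)/\pi-n_S(u)|\le\epsilon\max\{n_S(u),z\}\quad\text{for all }S\in\mathcal S\text{ and all }u.$$
With $z_1=\lceil(1+\epsilon)\pi z\rceil=\tilde O(k)$, it follows that
$$(1-\epsilon)\pi\,\big(n_S(u)-(1+4\epsilon)z\big)_+\le\big(n'_S(u)-z_1\big)_+\le(1+\epsilon)\pi\,\big(n_S(u)-z\big)_+.$$
Integrate using $\rho_X^z(S)=\int_0^\infty(n_S(u)-z)_+\,du$. Apply the first claim to the sample with $z_1$ outliers, and rescale $\epsilon$. ∎

## 5 Lower bounds

Part (a) below is the argument of Guha and Khuller [GK99]. Part (b) adapts the hidden-pair example discussed in [GR22].

**Proposition 9.**

(a) *Fix $c,\epsilon>0$ and $k_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\alpha_c-\epsilon$ with $\max\{(1+c)k,k_0\}$ centers, even for $z=0$.*

(b) *Let $2\le k\le m/20$ and $n\ge k+z$. Any algorithm that opens at most $m/20$ centers, discards $z$ points, and has finite ratio with probability $2/3$ needs $\Omega(m(k+z))$ distance queries.*

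*Proof.* (a) Approximating set cover within $(1-\epsilon')\ln n$ is NP-hard for every fixed $\epsilon'>0$ [DS14]. Guess the optimal cover size $k$, and use exhaustive search if $k<k_0$. Make the elements clients and the sets candidates. Use distance $1$ for incidence, $3$ for non-incidence, and $2$ within each side.

An algorithm with ratio $\alpha_c-\epsilon$ leaves at most a fraction $e^{-1-c}-\epsilon/8$ of the elements uncovered. Repeating on the uncovered elements gives a cover of size $k((1-\Omega(1))\ln n+O(1))$.

(b) Put distinct locations at distance $1$. In both instances below $\mathrm{OPT}=0$, and by Yao's principle we may consider deterministic algorithms.

First, place $n-z-1$ clients on one candidate. Among the other $z+1$ clients, place a random one on a random other candidate, and isolate the rest. That candidate must be opened. With $Q$ queries, the success probability is at most $\frac Q{(z+1)(m-1)}+\frac1{10}$. Thus $Q=\Omega(mz)$.

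Second, isolate $z$ clients and place $n-z-k+1$ on one candidate. Place the other $k-1$ on distinct random other candidates, all of which must be opened. Call one of these clients *known* once its candidate is found or it has appeared in $m/4$ queries. Given the answers and the other placements, the candidate of an unknown client is uniform over at least $m/2$ possibilities.

With $Q\le m(k-1)/100$ queries, the expected number of known clients is therefore at most $6Q/m\le0.06(k-1)$. So all become known with probability at most $0.06$. An unknown client's candidate is opened with probability at most $0.1$. Thus $Q=\Omega(mk)$. ∎

**A counterexample to Theorem 1 of [DP23].** Fix $k\ge2$ and the number $t$ of sampled centers. In $\mathbb R^{z+1}$, take $t+1$ copies of the basis vector $e_0$, one copy of each of $e_1,\dots,e_z$, and $n-z-t-1\ge1$ copies of the origin. Then $\mathrm{OPT}=0$. Any $t$ centers that miss $e_0$ coincide with fewer than $n-z$ points, so they have positive cost.

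Until $e_0$ is chosen, each of its copies has the same sampling weight as each unchosen $e_i$. Hence $e_0$ is chosen with probability at most $t(t+1)/(z-t)$, which tends to $0$ as $z$ grows. Both stated guarantees fail, even for $z=n/2$. A tiny perturbation gives distinct points and an arbitrarily large ratio.

## 6 Concluding remarks and open questions

With $(1+c)k$ centers, an exact outlier budget costs nothing in the metric approximation ratio, and the optimal ratio needs essentially no more distance queries than any finite ratio. We leave three questions open. Can $1+8/e+\epsilon$ be reached with exactly $k$ centers in the same time? What is the best ratio in $\mathbb R^d$ in time $\tilde O(ndk+dz^2)$? Can the dependence on $\epsilon$ be made small enough for practical use?
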